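# The Price of Convexity in Logistic Regression with Class-Conditional Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the labels of a logistic regression are flipped at known rates, the likelihood is non-convex. Song, Dai, Raskutti and Barber (2020) showed that an unbiased convex surrogate is consistent but less efficient. We determine how much of the lost efficiency another convex loss can recover. We study asymptotic covariances in fixed dimension $p\ge2$, with both noise rates fixed and positive. We allow every square-integrable convex loss that is consistent, with a nonsingular Hessian, at all parameter values. The loss need not be a function of the linear predictor, and it may be tailored to the design and the signal strength. Consider parameters whose slope has norm at most $R\ge1$ and whose intercept is no larger than that norm. For every design with an intercept, the worst-case asymptotic mean squared error of such a loss is at least of order $pR^2+R^6$. For regular designs, including the Gaussian one, the surrogate attains this order, whereas maximum likelihood attains $pR+R^3$. We also prove an information inequality for convex losses that does not depend on the design. Finally, under the one-sided noise of positive-unlabeled learning and a regular design, we construct a convex loss that improves on the surrogate by an unbounded factor.

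## 1 Introduction

Binary responses are often recorded with error, through faulty annotation or deliberate randomization. If the clean response follows a logistic model and the error rates are known, there are two standard ways to estimate the regression parameter. One is to maximize the likelihood of the noisy labels, which is a non-convex problem. The other is to minimize a convex surrogate, obtained by inserting an unbiased estimate of the clean label into the logistic loss.

Song et al. (2020) compared these approaches. They proved that the likelihood has the smaller asymptotic covariance and bounded the discrepancy in terms of the design. Their comparison concerns one convex loss, and there are many others. One can reweight the observations, add terms that cancel under a known design, or abandon the linear predictor altogether.

This article asks whether the efficiency gap belongs to the surrogate or to convexity itself. We show that it belongs to convexity when both classes are noisy. For regular designs and fixed noise rates, no consistent convex loss improves the worst-case error of the surrogate by more than a constant factor. The likelihood improves it by a factor that grows polynomially with the signal strength.

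### 1.1 Related Work

The closest work is Song et al. (2020), whose surrogate is an instance of the unbiased losses of Natarajan et al. (2018). Convex functions of the margin can fail to produce accurate classifiers under label noise (Long and Servedio, 2010; Ben-David et al., 2012; Awasthi et al., 2015; Diakonikolas et al., 2019). Those results concern errors that persist with unlimited data. In our model consistent convex losses exist, and the issue is their variance.

Optimal convex losses have been studied within classes described by a scalar function. Feng et al. (2024) find the best convex function of the residual in linear regression, and Compton and Schramm (2026) prove a barrier to exact recovery for such functions. Taheri et al. (2020) bound the performance of convex functions of the margin under Gaussian designs in the proportional regime. Our bounds apply to convex functions of the whole parameter vector, with arbitrary dependence on the observation, and to arbitrary designs. We are not aware of earlier variance bounds for this class that exceed the Cramér–Rao bound in order.

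Dimitriadis et al. (2020) exhibit a different gap, between M-estimators and Z-estimators, which does not involve convexity. Dowty (2014) bounds the Fisher information volume of noiseless logistic regression with a finite design. The orders $R$ and $R^3$ that we find for the likelihood are familiar from binary regression with clean labels (Hsu and Mazumdar, 2024; Kuchelmeister and van de Geer, 2024; Chardon et al., 2024).

We borrow three classical ideas. The first is to test a consistent loss against mixtures of distributions, as in elicitation theory (Osband, 1985). The second is the self-decomposability of the logistic law (Steutel and van Harn, 2004). The third is Alexandrov's bound on the Hessian determinant of a convex function by the volume of its gradient image.

### 1.2 Our Contributions

Our results concern the classical regime, where $p$ is fixed and $n\to\infty$. The dependence on $p$ is explicit. The first four contributions assume that both noise rates are positive.

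- For every design with an intercept, a convex loss that is consistent on a parameter set of radius $R$ has asymptotic variance of order at least $R^6$ somewhere in that set (Theorem 1).
- A convex loss that is consistent on $\mathbb R^p$ has a total information volume bounded independently of the design. The constant is asymptotically sharp as both noise rates approach $1/2$ (Theorem 2).
- For such a loss, the asymptotic mean squared angular error is at least of order $p/n$ on most of every ball centered at the origin, however large the ball (Theorem 3).
- For regular designs, these bounds identify the best worst-case error among convex losses up to constants, and the surrogate attains it (Theorem 4).
- With one-sided noise and a regular design, an explicit convex loss improves on the worst-case error of the surrogate by a factor of order at least $\log^2R$ (Proposition 5).

Section 2 defines the model and the class of losses. Section 3 states the lower bounds, Section 4 gives upper bounds, and Section 5 discusses limitations. Proofs are in the appendices.

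## 2 Problem Setup

We observe independent copies of $(x,z)\in\mathbb R^p\times\{0,1\}$. A latent label $y$ satisfies $\mathbb P(y=1\mid x)=\sigma(x^\top\beta)$, where $\sigma(t)=1/(1+e^{-t})$. The observed label $z$ differs from $y$ with known probability $\rho_y$, independently of $x$ given $y$. Put
$$a:=1-\rho_0-\rho_1>0,\qquad \rho:=\min\{\rho_0,\rho_1\}.$$
Then
$$\mu_\beta(x):=\mathbb P_\beta(z=1\mid x)=\rho_0+a\,\sigma(x^\top\beta)\in[\rho,1-\rho].$$
The *design* is the law of $x$. It *has an intercept* if $x=(1,w)$ with $w\in\mathbb R^{p-1}$.

### 2.1 Convex Losses

We consider estimators $\widehat\beta_f\in\arg\min_\beta\sum_{i=1}^nf(\beta;x_i,z_i)$ under the following assumption.

**A1.** *The loss $f$ is real-valued, measurable and convex in $\beta\in\mathbb R^p$. For every $\beta$, $\mathbb E[f(\beta;x,0)^2+f(\beta;x,1)^2]<\infty$.*

Write $L_\gamma(\beta):=\mathbb E_\gamma f(\beta;x,z)$ for the risk when the true parameter is $\gamma$.

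**Definition.** For $\Theta\subseteq\mathbb R^p$, let $\mathcal F(\Theta)$ be the set of losses satisfying A1 such that, for every $\gamma\in\Theta$,
$$L_\gamma(\gamma+h)-L_\gamma(\gamma)=\tfrac12h^\top H_f(\gamma)h+o(\|h\|_2^2)\qquad(h\to0),$$
with $H_f(\gamma)$ positive definite. We call these losses *consistent on $\Theta$*.

These are the standard conditions for asymptotic normality of a convex M-estimator (Niemiro, 1992; Hjort and Pollard, 1993). They imply that, under $\mathbb P_\gamma$,
$$\sqrt n(\widehat\beta_f-\gamma)\overset d\to\mathcal N(0,\Sigma_f(\gamma)),\qquad \Sigma_f:=H_f^{-1}V_fH_f^{-1},\qquad V_f(\gamma):=\mathbb E_\gamma[\nabla f(\gamma)\nabla f(\gamma)^\top].$$
The loss need not be smooth. It may depend on the design, the noise rates and the radius $R$ below, but it is chosen before the sample is drawn.

The surrogate of Song et al. (2020) is
$$f_s(\beta;x,z):=\log(1+e^{x^\top\beta})-\frac{z-\rho_0}{a}\,x^\top\beta .$$
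It belongs to $\mathcal F(\mathbb R^p)$ when $\mathbb E[xx^\top]$ is finite and nonsingular. We write $\Sigma_s$ for its asymptotic covariance. The asymptotic covariance of the maximum likelihood estimator is $\mathcal I(\beta)^{-1}$, where
$$\mathcal I(\beta):=a^2\,\mathbb E\left[\frac{\sigma'(x^\top\beta)^2}{\mu_\beta(x)(1-\mu_\beta(x))}\,xx^\top\right].$$

### 2.2 Measures of Error and Notation

For $p\ge2$, write $\beta=(\beta_1,\beta_{-1})$ and define
$$\Theta_R:=\{\beta:\ |\beta_1|\le\|\beta_{-1}\|_2\le R\}.$$
The restriction on $\beta_1$ keeps the decision boundary within the bulk of a standardized design. For $\beta\ne0$, let $\Pi_\beta$ be the orthogonal projection onto $\beta^\perp$. We measure an asymptotic covariance $\Sigma(\cdot)$ by
$$\mathcal R_R(\Sigma):=\sup_{\beta\in\Theta_R}\operatorname{tr}\Sigma(\beta),\qquad \mathcal D_R(\Sigma):=\sup_{\beta\in\Theta_R\setminus\{0\}}\operatorname{tr}\big(\Pi_\beta\Sigma(\beta)\Pi_\beta\big).$$
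The first is the worst-case asymptotic mean squared error, multiplied by $n$. The second omits the error in the norm of $\beta$.

We write $\mathbb B_2(R)$ for the centered Euclidean ball and $\omega_p$ for the volume of $\mathbb B_2(1)\subset\mathbb R^p$. For a subspace $E$, $P_E$ is the orthogonal projection onto $E$, and $H|_E$ is the restriction of the quadratic form $H$ to $E$.

## 3 Lower Bounds for Convex Approaches in the Classical Regime

Throughout this section $\rho>0$. No moment, density or independence condition is imposed on the design.

### 3.1 Worst-Case Variance

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose $\rho>0$, $p\ge2$, and the design has an intercept. For every $R>0$ and every $f\in\mathcal F(\Theta_R)$,*
$$\sup_{\beta\in\Theta_R}\|\Sigma_f(\beta)\|_2\ \ge\ \frac{c\,\rho^7}{a^2}\,R^6 .$$

The proof, in Appendix A.2, rests on an exact identity. There is a random variable $\xi$ with variance $\pi^2$ such that
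$$\mathbb P_{\beta/2}=\mathbb E_\xi\,\mathbb P_{\beta+\xi e_1}.\tag{1}$$
Thus halving the parameter, a move of length about $R$, has the same effect as perturbing the intercept by a random amount of order one.

Convexity and two-sided noise make the curvature of the risk comparable under all members of the model. Identity (1) then forces the average radial curvature to be about $R^2$ times smaller than the average curvature in the intercept. The latter is at most of order $1/R$, relative to the size of the gradient noise. The radial curvature is therefore at most of order $R^{-3}$, and the sandwich formula squares its inverse.

### 3.2 An Information Inequality for Convex Losses

Let $\kappa_p:=\sqrt p\,\mathbb E|U_1|\le1$, where $U$ is uniform on the unit sphere of $\mathbb R^p$, and let
$$\Gamma:=\frac{a\sqrt{1-\rho}}{2\rho^{3/2}}.$$

**Theorem 2.** *Suppose $\rho>0$. For every $p\ge1$, every design and every $f\in\mathcal F(\mathbb R^p)$,*
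$$\int_{\mathbb R^p}\det\Sigma_f(\beta)^{-1/2}\,d\beta\ \le\ \omega_p(\kappa_p\Gamma)^p.\tag{2}$$
*If $x$ is uniform on the sphere of radius $\sqrt p$, the integral for the surrogate is at least $\omega_p(\kappa_pa)^p$.*

Since $\Gamma/a\to1$ as $\rho_0=\rho_1\uparrow1/2$, the constant in (2) is sharp in that limit, in every dimension.

The Cramér–Rao inequality limits the information at each parameter value separately. Inequality (2) limits its total over all parameter values, so a convex loss can be precise in one region only by being imprecise in others. The likelihood has no such constraint: $\int\det\mathcal I(\beta)^{1/2}d\beta=\infty$ for every design satisfying Assumption A2 below.

### 3.3 Estimating the Direction

For classification, only the direction of $\beta$ matters. The next theorem shows that a convex loss cannot protect the direction by sacrificing accuracy in the norm.

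**Theorem 3.** *Suppose $\rho>0$ and $p\ge2$. For every design, every $f\in\mathcal F(\mathbb R^p)$ and every $R>0$, the inequality*
$$\operatorname{tr}\big(\Pi_\beta\Sigma_f(\beta)\Pi_\beta\big)\ \ge\ c_p\,\frac{(p-1)R^2}{\Gamma^2},\qquad c_p:=(64p^{9/2})^{-2/(p-1)},$$
*holds on at least three quarters of the volume of $\mathbb B_2(R)$. Here $c_p\ge2^{-21}$, and $c_p\to1$ as $p\to\infty$.*

By the delta method, $\widehat\beta_f/\|\widehat\beta_f\|_2$ has asymptotic covariance $\Pi_\beta\Sigma_f\Pi_\beta/\|\beta\|_2^2$. Its trace is therefore at least $c_p(p-1)/\Gamma^2$ on most of the ball, regardless of $R$. Proofs of Theorems 2 and 3 are in Appendices A.4 and A.5.

## 4 Optimality of the Convex Surrogate

### 4.1 Matching Upper Bounds

For upper bounds we need the design to be regular near the decision boundary.

**A2.** *We have $p\ge2$ and $x=(1,w)$. There is $C_X\ge1$ such that $\mathbb E[xx^\top]\preceq C_XI_p$ and, for every unit $v\in\mathbb R^{p-1}$, the variable $v^\top w$ has a density $q_v$ satisfying:*

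1. *$q_v(s)\,\mathbb E[xx^\top\mid v^\top w=s]\preceq C_XI_p$ for all $s$;*
2. *the map $s\mapsto q_v(s)\,\mathbb E[x\mid v^\top w=s]$ is $C_X$-Lipschitz;*
3. *for $|s|\le2$, $q_v(s)\ge1/C_X$ and $\operatorname{Cov}(w\mid v^\top w=s)\succeq(I_{p-1}-vv^\top)/C_X$.*

A standard Gaussian $w$ satisfies A2 with $C_X=20$ in every dimension. So does any compactly supported Lipschitz density that is positive on the closed ball of radius $3$, with $C_X$ depending on the density. The latter designs are bounded, as Song et al. (2020) assume.

**Theorem 4.** *Assume $\rho>0$, A2 and $R\ge1$. Up to constants depending only on $\rho$ and $C_X$,*
$$\inf_{f\in\mathcal F(\mathbb R^p)}\mathcal R_R(\Sigma_f)\asymp\mathcal R_R(\Sigma_s)\asymp\frac{pR^2+R^6}{a^2},\qquad \mathcal R_R(\mathcal I^{-1})\asymp\frac{pR+R^3}{a^2},$$
$$\inf_{f\in\mathcal F(\mathbb R^p)}\mathcal D_R(\Sigma_f)\asymp\mathcal D_R(\Sigma_s)\asymp\frac{pR^2}{a^2},\qquad \mathcal D_R(\mathcal I^{-1})\asymp\frac{pR}{a^2}.$$
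*If $p\le R^4$, the first line also holds with $\mathcal F(\Theta_R)$ in place of $\mathcal F(\mathbb R^p)$.*

Convexity thus squares the dependence on the signal strength, both for the direction and for the norm. For fixed $p$, the best convex loss has a worst-case error larger than that of the likelihood by a factor of order $R^3$. The proof is in Appendix B.2.

### 4.2 Connection to Positive-Unlabeled Learning

Positive-unlabeled learning with a single training set corresponds to $\rho_0=0<\rho_1$. Here Theorem 4 fails. Define
$$f_R(\beta;x,z):=\int_0^{x^\top\beta}\frac{a\sigma(t)-z}{\sigma(t)+1/R}\,dt .$$
This is a composite loss of the type studied by Reid and Williamson (2010), and it does not use knowledge of the design. It gives extra weight to observations on the negative side of the boundary, where positive labels are now reliable and rare.

**Proposition 5.** *Assume $\rho_0=0<\rho_1<1$, A2 and $R\ge3$. Then $f_R\in\mathcal F(\mathbb R^p)$ and*
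$$\mathcal R_R(\Sigma_{f_R})\le C\left(\frac{pR^2}{\log^2R}+\frac{R^6}{\log^6R}\right),\qquad \mathcal R_R(\Sigma_s)\ge c\,(pR^2+R^6),$$
*where $c,C>0$ depend only on $\rho_1$ and $C_X$.*

The proof is in Appendix B.3.

## 5 Conclusion

Under two-sided label noise and a regular design, the surrogate analyzed by Song et al. (2020) is minimax, up to constants, among consistent convex losses. Its polynomial inefficiency cannot be removed by choosing another convex loss in advance.

This is not a computational lower bound. One Fisher scoring step from the surrogate estimate is asymptotically efficient by standard theory (van der Vaart, 1998, Section 5.7). Our results show that some departure from a single fixed convex loss, such as this step, is necessary.

We prove no finite-sample or high-dimensional lower bound, and we do not determine the sharp dependence on $\rho$ as $\rho\to0$. Two further questions remain open. One is whether the bound $pR^2$ holds for losses that are consistent only on $\Theta_R$. The other is the best order attainable by a convex loss under one-sided noise.

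## Appendix A. Proofs for Results in Section 3

### A.1 Preliminaries

We drop the subscript $f$. Define a measure $\nu$ of total mass $2$ by $\int h\,d\nu=\mathbb E[h(x,0)+h(x,1)]$. Every $\mathbb P_\gamma$ has a density $p_\gamma$ with respect to $\nu$, and $\rho\le p_\gamma\le1-\rho$.

Let $f\in\mathcal F(\Theta)$ and $\gamma\in\Theta$. By convexity, the one-sided partial derivatives of $f$ at $\gamma$ are dominated by the square-integrable function $\sum_{j,\pm}|f(\gamma\pm e_j)-f(\gamma)|$. They integrate under $\mathbb P_\gamma$ to those of $L_\gamma$, which vanish. Each right derivative is at least the left one, so they agree almost everywhere. Hence $f$ is differentiable at $\gamma$ for $\nu$-almost every $(x,z)$, and $\mathbb E_\gamma\nabla f(\gamma)=0$. Integrals of $f$ against bounded weights can be differentiated at $\gamma$ under the integral sign. The matrices $H$ and $V$ are measurable in $\gamma$, being limits of expressions in difference quotients.

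Define
$$\Phi:=\int f\,d\nu,\qquad \Delta(\beta,\gamma):=f(\beta)-f(\gamma)-\nabla f(\gamma)^\top(\beta-\gamma)\ge0,\qquad D(\beta,\gamma):=\int\Delta(\beta,\gamma)\,d\nu.$$
Thus $D$ is the Bregman divergence of the convex function $\Phi$. For all $\beta,\eta\in\mathbb R^p$,
$$L_\eta(\beta)-L_\eta(\gamma)=(\beta-\gamma)^\top\mathbb E_\eta\nabla f(\gamma)+\int p_\eta\,\Delta(\beta,\gamma)\,d\nu.\tag{3}$$
Taking $\eta=\gamma$ gives
$$\rho D(\beta,\gamma)\le L_\gamma(\beta)-L_\gamma(\gamma)\le(1-\rho)D(\beta,\gamma).\tag{4}$$
If also $\beta\in\Theta$, then $\beta$ minimizes $L_\beta$, and taking $\eta=\beta$ gives
$$\rho D(\beta,\gamma)\le-(\beta-\gamma)^\top\mathbb E_\beta\nabla f(\gamma).\tag{5}$$

By Alexandrov's theorem, a convex function has a second-order expansion almost everywhere. Its Hessian in this sense is the density of the absolutely continuous part of its distributional Hessian (Evans and Gariepy, 2015, Chapter 6). If the restriction of $\Phi$ to an affine subspace $\gamma+E$ has such an expansion at $\gamma\in\Theta$, with Hessian $Q$, then (4) shows that
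$$H(\gamma)|_E\preceq(1-\rho)Q.\tag{6}$$

### A.2 Proof of Theorem 1

Let $\delta^2:=\sup_{\Theta_R}\|\Sigma\|_2$, which we may assume finite.

**Step 1: normalization.** Put
$$g:=\nabla f(0),\qquad W:=\max_{\|y\|_2=1}\int|y^\top g|\,d\nu,\qquad M:=aW/\rho.$$
Since $\mathbb E_0g=0$ and $|p_\eta-p_0|\le a/2$,
$$\|\mathbb E_\eta g\|_2\le aW/2\qquad\text{for all }\eta\in\mathbb R^p.\tag{7}$$
On $\Theta_R$ we have $\|\beta\|_2\le\sqrt2R$, so (5) and (7) give $D(\beta,0)\le MR$. By convexity, this bound holds on the convex hull of $\Theta_R$, which is the cylinder
$$\mathcal C_R:=\{\beta:|\beta_1|\le R,\ \|\beta_{-1}\|_2\le R\}.$$
In particular $W>0$, since otherwise (4) would contradict $H(0)\succ0$.

For a measurable set $S$ of observations, the function $\Psi_S(\beta):=\int_S\Delta(\beta,0)\,d\nu$ is convex and lies between $0$ and $MR$ on $\mathcal C_R$. Every ball of radius $R/2$ centered in $\mathcal C_{R/2}$ lies in $\mathcal C_R$. Therefore
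$$\|\nabla\Psi_S(\beta)\|_2\le2M\qquad\text{for }\beta\in\Theta_R\cap\mathcal C_{R/2}.\tag{8}$$

**Step 2: the radial curvature is small.** A standard logistic variable $\zeta$ has characteristic function $\pi t/\sinh(\pi t)$. Let $\xi$ be independent of $\zeta$, with density $1/(2\pi\cosh(s/2))$. It has characteristic function $1/\cosh(\pi t)$ and variance $\pi^2$. Since
$$\frac{2\pi t}{\sinh(2\pi t)}=\frac{\pi t}{\sinh(\pi t)}\cdot\frac1{\cosh(\pi t)},$$
the variables $2\zeta$ and $\zeta+\xi$ have the same law. By the symmetry of $\xi$, $\sigma(t/2)=\mathbb E\,\sigma(t+\xi)$. As $x_1=1$, this proves (1).

Fix a unit vector $v\in\mathbb R^{p-1}$ and let $\theta_\alpha:=(\alpha,Rv/2)$. For $|\alpha|\le R/2$, the segment from $0$ to $\theta_\alpha$ lies in $\Theta_R\cap\mathcal C_{R/2}$. For $|\alpha|\le R/4$, (4) and (1) give
$$\rho D(\theta_\alpha,\theta_\alpha/2)\le\mathbb E_\xi\big[L_{\theta_{\alpha+\xi}}(\theta_\alpha)-L_{\theta_{\alpha+\xi}}(\theta_\alpha/2)\big].\tag{9}$$
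For every $\xi$, (3) with $\gamma=0$ and (7) bound the bracket by
$$aW\|\theta_\alpha\|_2/4+D(\theta_\alpha,0)\le2MR.$$

For $|\xi|\le R/4$ we use a better bound. Let $\varphi(\alpha):=D(\theta_\alpha,0)$. This function is convex, and by (8) it satisfies $|\varphi'|\le2M$ on $[-R/2,R/2]$. Since $\theta_{\alpha+\xi}$ minimizes $L_{\theta_{\alpha+\xi}}$, (4) bounds the bracket by
$$D(\theta_\alpha,\theta_{\alpha+\xi})\le\xi\big(\varphi'(\alpha+\xi)-\varphi'(\alpha)\big).$$
The integral of the right side over $|\alpha|\le R/4$ equals
$$\xi\big[\varphi(R/4+\xi)-\varphi(R/4)-\varphi(-R/4+\xi)+\varphi(-R/4)\big]\le4M\xi^2.$$
Chebyshev's inequality gives $\mathbb P(|\xi|>R/4)\le16\pi^2/R^2$. Integrating (9), we obtain
$$\rho\int_{-R/4}^{R/4}D(\theta_\alpha,\theta_\alpha/2)\,d\alpha\le4\pi^2M+\frac R2\cdot2MR\cdot\frac{16\pi^2}{R^2}=20\pi^2M.\tag{10}$$

**Step 3: small variance requires large radial curvature.** Choose a unit vector $y$ attaining $W$, with its sign chosen so that $S:=\{y^\top g>0\}$ satisfies $\int_Sy^\top g\,d\nu\ge W/2$. Define
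$$m(\beta):=\int_S\nabla f(\beta)\,d\nu=m(0)+\nabla\Psi_S(\beta),\qquad b_*:=m(0)/\|m(0)\|_2.$$
Then $W/2\le\|m(0)\|_2\le W$. For $\beta\in\Theta_R\cap\mathcal C_{R/2}$, (8) and the monotonicity of gradients give
$$\|m(\beta)\|_2\le3W/\rho,\qquad m(\beta)^\top\beta\ge m(0)^\top\beta.$$

Since $p_\beta\ge\rho$ and $\nu(S)\le2$, the Cauchy–Schwarz inequality gives $V(\beta)\succeq(\rho/2)\,m(\beta)m(\beta)^\top$. Hence $\delta>0$ and $\|H(\beta)^{-1}m(\beta)\|_2\le\delta\sqrt{2/\rho}$.

Suppose $b_*^\top\theta_\alpha\ge0$, and evaluate $m$ and $H$ at $t\theta_\alpha$ for $t\in[1/2,1]$. Then
$$\frac{W^2}4(b_*^\top\theta_\alpha)^2\le(m^\top\theta_\alpha)^2\le(\theta_\alpha^\top H\theta_\alpha)(m^\top H^{-1}m)\le(\theta_\alpha^\top H\theta_\alpha)\,\frac{3\sqrt2\,W\delta}{\rho^{3/2}}.$$
By (6), the convex function $t\mapsto\Phi(t\theta_\alpha)$ has second derivative at least $W\rho^{3/2}(b_*^\top\theta_\alpha)^2/(17\delta)$ almost everywhere on $[1/2,1]$. Integrating twice gives
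$$D(\theta_\alpha,\theta_\alpha/2)\ge\frac{W\rho^{3/2}}{136\,\delta}\,(b_*^\top\theta_\alpha)^2.\tag{11}$$

**Step 4: conclusion.** Choose $v$ so that $(b_*)_{-1}=\|(b_*)_{-1}\|_2\,v$. On a half of $[-R/4,R/4]$ where $\alpha(b_*)_1\ge0$, we have
$$b_*^\top\theta_\alpha\ge\big(|(b_*)_1|+\|(b_*)_{-1}\|_2\big)|\alpha|\ge|\alpha|.$$
The integral of $\alpha^2$ over this half is $R^3/192$. Combining (10) and (11),
$$\frac{W\rho^{5/2}R^3}{136\cdot192\,\delta}\le\frac{20\pi^2aW}{\rho}.$$
Thus $\delta$ is at least an absolute constant times $\rho^{7/2}R^3/a$. ∎

### A.3 A Convex Body Associated with the Loss

The following lemma provides a single convex body that bounds the gradient noise from below at every parameter value and bounds the total curvature from above.

**Lemma 6.** *Let $\rho>0$ and $f\in\mathcal F(\mathbb R^p)$. There is an origin-symmetric convex body $K\subset\mathbb R^p$ with the following properties.*

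1. *For every $\beta$, $K\subseteq\Gamma V(\beta)^{1/2}\mathbb B_2(1)$ and $\operatorname{vol}K\le\omega_p(\kappa_p\Gamma)^p\det V(\beta)^{1/2}$.*
2. *For every affine subspace $\gamma+E$ of dimension $k\ge1$, $\int_{\gamma+E}\det(H(\beta)|_E)\,d\beta\le\operatorname{vol}_k(P_EK)$.*

*Proof.* Let $K_1$ be the closed convex hull of $\nabla\Phi(\mathbb R^p)$, and let $K:=\frac{1-\rho}2(K_1-K_1)$.

Fix $\beta$ and put $d(x):=\nabla f(\beta;x,0)-\nabla f(\beta;x,1)$. For $v\in\mathbb R^p$ and $t>0$, add the two instances of (5) for the points $\beta\pm tv$. This gives
$$\frac\rho t\big[D(\beta+tv,\beta)+D(\beta-tv,\beta)\big]\le\mathbb E\big[(\mu_{\beta+tv}-\mu_{\beta-tv})\,v^\top d\big]\le a\,\mathbb E|v^\top d|.$$
The supporting hyperplane of $\Phi$ at any $\gamma$ shows that
$$\liminf_{t\to\infty}D(\beta+tv,\beta)/t\ge(\nabla\Phi(\gamma)-\nabla\Phi(\beta))^\top v.$$
Apply this to $(\gamma,v)$ and to $(\gamma',-v)$, and take the supremum over $\gamma,\gamma'$. The support function of $K$ then satisfies
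$$h_K(v)\le\frac{(1-\rho)a}{2\rho}\,\mathbb E|v^\top d|.\tag{12}$$
In particular $K$ is compact. By conditioning on $x$,
$$V(\beta)\succeq\mathbb E[\mu_\beta(1-\mu_\beta)dd^\top]\succeq\rho(1-\rho)\,\mathbb E[dd^\top].\tag{13}$$
Together these give $h_K(v)\le\Gamma\|V(\beta)^{1/2}v\|_2$, which is the inclusion in part 1.

For part 2, let $\phi$ be the restriction of $\Phi$ to $\gamma+E$, and let $\phi_\varepsilon$ be a mollification of $\phi$. The gradient of $\phi_\varepsilon$ takes values in $P_EK_1$. By convexity, it is injective on the set where $\nabla^2\phi_\varepsilon$ is nonsingular. A change of variables gives $\int\det\nabla^2\phi_\varepsilon\le\operatorname{vol}_k(P_EK_1)$.

The matrix $\nabla^2\phi_\varepsilon$ dominates the mollification of the Alexandrov Hessian $\nabla^2\phi$, and the latter converges to $\nabla^2\phi$ almost everywhere. Fatou's lemma and (6) now give
$$\int_{\gamma+E}\det(H|_E)\le(1-\rho)^k\operatorname{vol}_k(P_EK_1)\le\operatorname{vol}_k(P_EK),$$
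where the last step is the Brunn–Minkowski inequality. Taking $E=\mathbb R^p$ shows that $\operatorname{vol}K>0$. Hence every $V(\beta)$ is nonsingular.

Finally, Urysohn's inequality states that $\operatorname{vol}A\le\omega_p(\mathbb E\,h_A(U))^p$ for a convex body $A$, where $U$ is uniform on the unit sphere (Schneider, 2014). For $A=V(\beta)^{-1/2}K$, (12) and (13) give
$$\mathbb E\,h_A(U)\le\frac{(1-\rho)a}{2\rho}\cdot\frac{\kappa_p}{\sqrt p}\,\big(\mathbb E\|V(\beta)^{-1/2}d\|_2^2\big)^{1/2}\le\kappa_p\Gamma.$$
This proves the volume bound in part 1. ∎

### A.4 Proof of Theorem 2

By part 1 of Lemma 6,
$$\det\Sigma(\beta)^{-1/2}=\frac{\det H(\beta)}{\det V(\beta)^{1/2}}\le\omega_p(\kappa_p\Gamma)^p\,\frac{\det H(\beta)}{\operatorname{vol}K}.$$
Integrating and using part 2 with $E=\mathbb R^p$ proves (2).

Now take the spherical design and the surrogate. Since $\mathbb E[xx^\top]=I_p$, we have $V\preceq I_p/(4a^2)$. Also $H=\nabla^2\Lambda$, where
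$$\Lambda(\beta):=\mathbb E\log(1+e^{x^\top\beta})\ge\mathbb E(x^\top\beta)_+=\kappa_p\|\beta\|_2/2.$$
For $\|y\|_2<\kappa_p/2$, the function $\Lambda(\beta)-y^\top\beta$ therefore attains its minimum. So $\nabla\Lambda$ covers the open ball of radius $\kappa_p/2$, and $\int\det H\ge\omega_p(\kappa_p/2)^p$. Multiplying by $(2a)^p$ proves the second claim. ∎

### A.5 Proof of Theorem 3

For $\beta\ne0$, put
$$u:=\beta/\|\beta\|_2,\qquad \Sigma_\perp:=\Sigma(\beta)|_{u^\perp},\qquad \tau(\beta):=\max\{t:\ tH(\beta)u\in K\}.$$
The longest chord of the symmetric body $H^{-1}K$ in direction $u$ passes through the origin and has length $2\tau$. By Lemma 6, the projection $\Pi_\beta H^{-1}K$ lies in the ellipsoid $\Gamma\,\Pi_\beta H^{-1}V^{1/2}\mathbb B_2(1)$. Hence
$$\frac{\operatorname{vol}K}{\det H}\le2\tau\,\Gamma^{p-1}\omega_{p-1}\det\Sigma_\perp^{1/2}.\tag{14}$$
It remains to bound $\tau\det H$ on most of the ball.

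Let $y_0\in K$ have maximal norm $r$. Choose $y_1,\dots,y_p\in K$ to maximize $|\det(y_1,\dots,y_p)|$. By Cramer's rule, each point of $K$ is a linear combination of $y_1,\dots,y_p$ with coefficients in $[-1,1]$. Since $\tau Hu\in K$, two applications of the Cauchy–Schwarz inequality give
$$\tau|u^\top y_0|=|(\tau Hu)^\top H^{-1}y_0|\le\max_{y\in K}y^\top H^{-1}y\le p\sum_{j=1}^py_j^\top H^{-1}y_j.\tag{15}$$

For nonzero $y\in K$, the cofactor formula gives $\det H\cdot y^\top H^{-1}y=\|y\|_2^2\det(H|_{y^\perp})$. The Steiner symmetral of $K$ about $y^\perp$ contains the double cone with base $P_{y^\perp}K$ and apexes $\pm y$. Therefore
$$\operatorname{vol}K\ge\frac{2\|y\|_2}p\operatorname{vol}_{p-1}(P_{y^\perp}K).\tag{16}$$
Slice $\mathbb B_2(R)$ by hyperplanes orthogonal to $y$ and apply part 2 of Lemma 6 to each. We obtain
$$\int_{\mathbb B_2(R)}\det H\cdot y^\top H^{-1}y\,d\beta\le2R\|y\|_2^2\operatorname{vol}_{p-1}(P_{y^\perp}K)\le pRr\operatorname{vol}K.$$
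Together with (15), this gives
$$\int_{\mathbb B_2(R)}\tau\det H\,\frac{|u^\top y_0|}r\,d\beta\le p^3R\operatorname{vol}K.$$

Let $\beta$ be uniform on $\mathbb B_2(R)$. By Markov's inequality, the last integrand is at most $8p^3\operatorname{vol}K/(\omega_pR^{p-1})$ with probability at least $7/8$. The standard bound $\mathbb P(|U_1|\le\varepsilon)\le\varepsilon\sqrt p$ shows that $|u^\top y_0|/r\ge1/(8\sqrt p)$ with probability at least $7/8$. So with probability at least $3/4$,
$$\tau\det H\le\frac{64p^{7/2}\operatorname{vol}K}{\omega_pR^{p-1}}.$$
The argument for (16), applied to the unit ball, gives $\omega_p/\omega_{p-1}\ge2/p$. Substituting into (14),
$$\det\Sigma_\perp^{1/2}\ge\frac{(R/\Gamma)^{p-1}}{64p^{9/2}}.$$
The theorem follows from $\operatorname{tr}\Sigma_\perp\ge(p-1)(\det\Sigma_\perp)^{1/(p-1)}$. The bound $c_p\ge2^{-21}$ follows from $p\le2^{p-1}$. ∎

## Appendix B. Proofs for Results in Section 4

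### B.1 Curvature Under a Regular Design

In this subsection, constants depend only on $C_X$. Write $\beta\in\Theta_R$ as $\beta=b(-s_0,v)$, where $0\le b\le R$, $|s_0|\le1$ and $v$ is a unit vector. Put
$$s:=v^\top w,\qquad t:=x^\top\beta=b(s-s_0),\qquad \bar b:=\max\{b,1\},\qquad u:=\frac{(-s_0,v)}{\sqrt{1+s_0^2}},\qquad \Pi:=I_p-uu^\top.$$

**Lemma 7.** *Assume A2. If $0<h\le1$ and $J$ is $[s_0-h,s_0]$ or $[s_0,s_0+h]$, then*
$$\mathbb E[\mathbf 1\{s\in J\}xx^\top]\succeq c\,(h\Pi+h^3uu^\top).\tag{17}$$
*Moreover, $G:=\mathbb E[\sigma'(t)xx^\top]$ and $G_2:=\mathbb E[\sigma'(t)^2xx^\top]$ satisfy*
$$G\succeq G_2\succeq c\,(\bar b^{-1}\Pi+\bar b^{-3}uu^\top),\qquad \|G\|_2\le C/\bar b,\qquad \|Gu\|_2\le C/\bar b^3.\tag{18}$$

*Proof.* Write $y=(y_1,y_vv+y_\perp)$ with $y_\perp\perp v$. For $|s|\le2$, conditions 1 and 3 of A2 give $\|\mathbb E[w\mid s]\|_2\le C_X$. Hence
$$\mathbb E[(x^\top y)^2\mid s]\ge\frac{\|y_\perp\|_2^2}{C_X}+\big(y_1+y_vs+y_\perp^\top\mathbb E[w\mid s]\big)^2\ge c\big(\|y_\perp\|_2^2+(y_1+y_vs)^2\big).$$
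Put $A:=y_1+y_vs_0$. Integrating over $J$, where $q_v\ge1/C_X$, gives the lower bound $c(h\|y_\perp\|_2^2+hA^2+h^3y_v^2)$. This proves (17), because
$$\|\Pi y\|_2^2\le\|y_\perp\|_2^2+A^2,\qquad (u^\top y)^2\le2A^2+4y_v^2.$$

With $h=1/\bar b$ we have $|t|\le1$ on $J$, which gives the first claim in (18). For $b<1$, the other two follow from $\mathbb E[xx^\top]\preceq C_XI_p$.

For $b\ge1$, condition 1 and $\int\sigma'=1$ give $\|G\|_2\le C_X/b$. Let $N(s):=q_v(s)\mathbb E[x\mid s]$. Since $\int t\sigma'(t)\,dt=0$,
$$G\beta=\frac1b\int t\sigma'(t)\big(N(s_0+t/b)-N(s_0)\big)\,dt.$$
Condition 2 gives $\|G\beta\|_2\le C/b^2$. Dividing by $\|\beta\|_2\ge b$ completes the proof. ∎

### B.2 Proof of Theorem 4

Constants may now depend on $\rho$ as well.

**Lower bounds for convex losses.** The set $\Theta_R$ contains $\mathbb B_2(R)\cap\{|\beta_1|\le|\beta_2|\}$, which has half the volume of the ball. It therefore meets the set in Theorem 3. Since $\Gamma^{-2}\ge4\rho^3/a^2$, every $f\in\mathcal F(\mathbb R^p)$ satisfies
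$$\mathcal R_R(\Sigma_f)\ge\mathcal D_R(\Sigma_f)\ge c\,pR^2/a^2.$$
Theorem 1 gives $\mathcal R_R(\Sigma_f)\ge cR^6/a^2$ for every $f\in\mathcal F(\Theta_R)$. This second bound alone suffices for $\mathcal R_R$ when $p\le R^4$.

**The surrogate.** Here $H=G$ and $V=a^{-2}\mathbb E[\mu_\beta(1-\mu_\beta)xx^\top]\preceq Ca^{-2}I_p$, so $\Sigma_s\preceq Ca^{-2}G^{-2}$. By (18) and the monotonicity of eigenvalues,
$$\operatorname{tr}G^{-2}\le C(p\bar b^2+\bar b^6).$$
This bounds $\mathcal R_R(\Sigma_s)$.

For the direction, let $g\perp u$ be a unit vector and put $y:=G^{-1}g$. Then
$$c\,\|\Pi y\|_2^2/\bar b\le y^\top Gy=g^\top\Pi y\le\|\Pi y\|_2,$$
so $\|\Pi y\|_2\le C\bar b$. Also
$$0=u^\top Gy=(u^\top Gu)(u^\top y)+(Gu)^\top\Pi y,$$
and (18) gives $|u^\top y|\le C\|\Pi y\|_2$. Thus $g^\top G^{-2}g\le C\bar b^2$. Summing over an orthonormal basis of $u^\perp$ gives $\mathcal D_R(\Sigma_s)\le CpR^2/a^2$.

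**The likelihood.** We have $4a^2G_2\preceq\mathcal I\preceq a^2G/\rho$. By (18),
$$\frac{c\,\bar b}{a^2}I_p\preceq\mathcal I^{-1}\preceq\frac C{a^2}\big(\bar b\,\Pi+\bar b^3uu^\top\big),\qquad u^\top\mathcal I^{-1}u\ge\frac1{u^\top\mathcal Iu}\ge\frac{c\,\bar b^3}{a^2}.$$
Taking the supremum over $b\le R$ gives both orders. ∎

These bounds also show that $\det\mathcal I^{1/2}$ is at least a constant times $b^{-(p+2)/2}$ on the cone $\{|\beta_1|\le b\}$ for $b\ge1$. Its integral diverges for $p\ge2$, as claimed in Section 3.2.

### B.3 Proof of Proposition 5

Constants depend on $\rho_1$ and $C_X$. Put $\varepsilon:=1/R$ and $\lambda:=\log R\ge1$.

For both values of $z$, the ratio $(a\sigma-z)/(\sigma+\varepsilon)$ is increasing in $\sigma$. Hence $f_R$ is convex. Its first two derivatives in $t$ are bounded, and $\mathbb E_\beta[a\sigma(t)-z\mid x]=0$. It follows that $f_R\in\mathcal F(\mathbb R^p)$, with
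$$H=\mathbb E\left[\frac{a\sigma'(t)}{\sigma(t)+\varepsilon}\,xx^\top\right],\qquad V\preceq\mathbb E\left[\frac{\sigma(t)}{(\sigma(t)+\varepsilon)^2}\,xx^\top\right].$$

The weight in the bound for $V$ is at most $R/4$ everywhere, and at most $2$ for $t\ge0$. Its integral over $t<0$ is at most $2R$, because $\sigma\le2\sigma'$ there. By A2, it follows that $V\preceq C(R/\bar b)I_p$ on $\Theta_R$.

For $t\in[-\lambda,0]$ we have $\varepsilon/2\le\sigma(t)\le1/2$, so the weight in $H$ is at least $a/6$. Apply (17) with $h=\min\{1,\lambda/\bar b\}$ and $J=[s_0-h,s_0]$. This gives
$$\operatorname{tr}\Sigma_{f_R}(\beta)\le C\,\frac R{\bar b}\,\big(ph^{-2}+h^{-6}\big).$$
If $\bar b\ge\lambda$, the right side is at most $C(pR^2/\lambda^2+R^6/\lambda^6)$. If $\bar b<\lambda$, it is at most $CpR\le CpR^2/\lambda^2$. This proves the first bound.

For the surrogate, take $\beta=(0,Rv)$. On $\{t\ge0\}$ we have $\mu_\beta(1-\mu_\beta)\ge a\rho_1/2$. So (17) with $J=[0,1]$ gives $V\succeq cI_p$. By (18),
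$$\operatorname{tr}\Sigma_s(\beta)\ge c\operatorname{tr}G^{-2}\ge c\max\big\{p\|G\|_2^{-2},\ (u^\top Gu)^{-2}\big\}\ge c\,(pR^2+R^6).\qquad∎$$
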